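# On the smallest bandwidth for confidence bands in multivariate nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regression with normal errors on a regular grid of $n^d$ points, $d\ge2$, we ask how small the smoothing window can be before the maximal deviation loses its classical Gumbel limit. Let $R\to\infty$ be the window radius in grid steps. For the studentized average over a ball, the limit holds if $R^d/\log n\to\infty$ and fails if $R^d\le c\log n$. For a cube the same is true with $R$ in place of $R^d$. Thus the threshold is of order $\log n$ observations for a ball and $(\log n)^d$ for a cube.

When the estimator is divided by its asymptotic standard deviation, aliasing creates further obstructions. Let $\rho_n\le\log n$ increase to infinity. Some compactly supported smooth kernel gives the limit for the convolution estimator at all radii $R\ge\rho_n$ if and only if $\sum 1/(\rho_n n\log n)<\infty$. For the disc, the critical power of $\log n$, for the local average and the convolution estimator together, is $2/3$ if and only if the Gauss circle conjecture holds uniformly in the centre.

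**Keywords and Phrases:** Confidence bands, Lower bounds, Multivariate regression, Lattice points, Scan statistics.

**AMS Subject Classification:** 62G08, 62G15, 60G70, 11P21

## 1 Introduction

Since Bickel and Rosenblatt (1973), uniform confidence bands have commonly been calibrated by replacing a kernel estimator with a stationary Gaussian field. With a deterministic design, this replaces sums over design points by integrals. The window must therefore contain enough observations, even if the errors are exactly normal. We study how many are needed in the model

$$Y_{\mathbf i}=f(t_{\mathbf i})+\varepsilon_{\mathbf i},\qquad t_{\mathbf i}=\frac{\mathbf i}{n+1},\qquad \mathbf i\in\{1,\dots,n\}^d. \tag{1}$$

For a bandwidth $h$, the window radius in grid steps is $R=(n+1)h$.

Proksch (2013) proved the Gumbel limit for local polynomial and convolution estimators with smooth kernels. Her theorems cover more general designs and errors, but require $R\gg n^{1-1/d}$. Chernozhukov et al. (2017) reduce sub-exponential errors to normal ones once the window holds a power of $\log n$ observations. That reduction leaves the law of the Gaussian maximum on the lattice undetermined.

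The closest results on this law concern scan statistics. Sharpnack and Arias-Castro (2016) treat rectangles with sides of at least $\log n$ grid steps. Kabluchko (2011) shows that scans over cubes of all sizes have different normalizations on the lattice and in the continuum. Chan (2009) allows general window shapes, but with Poisson design points. To our knowledge, the classical limit has not been established for balls on a lattice with radius below $\log n$.

Our main result, Theorem 1(ii), establishes it for $R\gg(\log n)^{1/d}$ in every dimension $d\ge2$ and shows that this order is optimal. At such radii a high excursion of the estimator is much narrower than one grid step. Its shape is governed by the lattice points in very thin shells, and we can count these only for most centres. The main difficulty is to show that the exceptional centres do not produce the maximum. We do this by counting the vertices of an arrangement of spheres.

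Theorems 2 and 3 concern the normalization by the asymptotic variance, which is the one in Proksch (2013). Theorem 2 gives a series test for how far the bandwidth condition of her Theorem 3 can be relaxed, under normal errors, with any fixed smooth kernel. Theorem 3 identifies the corresponding question for the ball with the lattice point problem.

Several ingredients are borrowed. Computing the variance of a lattice count by Parseval's identity goes back to Kendall (1948); for annuli see Cheng et al. (1994) and Schlie (2026). Huxley and Žunić (2006) counted digital discs by means of arrangements of circles. We use the packing lemma of Haussler (1995), random sampling in the manner of Clarkson and Shor (1989), and a chaining device adapted from Talagrand (1994). The kernel in Theorem 2 is constructed as in Ingham (1934).

Section 2 fixes the assumptions. Sections 3 and 4 state the results for the two normalizations, and Sections 5 and 6 prove them.

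## 2 General setup and assumptions

Fix $0<\delta<1/2$ and $0<c_0<1$. Put $T=[\delta,1-\delta]^d$, $S=(1-2\delta)/h$ and $L=\log n$. We write $|\cdot|$ for the Euclidean norm or a cardinality, $|\cdot|_\infty$ for the maximum norm, and $\Psi$ for the standard normal tail.

**Assumption 1.** *The kernel $K$ is a fixed probability density supported in $[-1,1]^d$, of one of three types:*

* *smooth: $K\in C^1(\mathbb R^d)$ and $K(0)>0$;*
* *spherical: $K$ is uniform on the closed unit ball;*
* *cubical: $K$ is uniform on $[-1,1]^d$.*

**Assumption 2.** *In model (1), $d\ge2$ and the errors are independent $\mathcal N(0,\sigma^2)$. The bandwidth $h=h_n$ satisfies $R=R_n\to\infty$ and $h\le n^{-c_0}$ for large $n$.*

The *convolution estimator* is $\hat f(x)=R^{-d}\sum Y_{\mathbf i}K((t_{\mathbf i}-x)/h)$. Let $U(z)$ be the vector of monomials of degree at most $k$, starting with $1$. The *local polynomial estimator* of order $k$ is

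$$\hat f(x)=R^{-d}\sum_{\mathbf i}Y_{\mathbf i}\,U(0)^TB_R(x)^{-1}(UK)\Big(\frac{t_{\mathbf i}-x}h\Big),\qquad B_R(x)=R^{-d}\sum_{\mathbf i}(UU^TK)\Big(\frac{t_{\mathbf i}-x}h\Big).$$

For spherical and cubical kernels we take only $k=0$, the *local average*. The limit kernel is $\tilde K=K$ for the convolution estimator and $\tilde K=U(0)^T(\int UU^TK)^{-1}UK$ otherwise. We study

$$M_n^{\rm st}=\sup_{x\in T}\frac{|\hat f(x)-\mathbb E\hat f(x)|}{(\operatorname{Var}\hat f(x))^{1/2}},\qquad M_n^{\rm as}=\sup_{x\in T}\frac{R^{d/2}|\hat f(x)-\mathbb E\hat f(x)|}{\sigma\|\tilde K\|_2}.$$

Let $X$ be the centred stationary Gaussian field with covariance $r(v)=\|\tilde K\|_2^{-2}\int\tilde K(z)\tilde K(z-v)\,dz$. Then $|r(v)|<1$ for $v\ne0$, and $r(v)=0$ for $|v|_\infty\ge2$. As $v\to0$, $1-r(v)$ is asymptotic to a positive definite quadratic form in the smooth case, to a multiple of $|v|$ in the spherical case, and to $\sum|v_j|/2$ in the cubical case. Put $\gamma=2$ in the first case and $\gamma=1$ in the others.

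By Piterbarg (1996, Theorem 7.1 and Section 14), there is a Pickands constant $H\in(0,\infty)$ such that

$$\mathbb P\Big(\sup_{[0,S]^d}|X|\le u\Big)\to e^{-\lambda}\quad\text{if } S,u\to\infty\text{ and }2HS^du^{2d/\gamma}\Psi(u)\to\lambda\in(0,\infty). \tag{2}$$

Let $l_n$ be the largest root of $HS^dl^{2d/\gamma}\Psi(l)=1$. We say that $M_n$ *has the classical limit* if

$$\mathbb P\big(l_n(M_n-l_n)\le\kappa\big)\to e^{-2e^{-\kappa}}\qquad\text{for all }\kappa\in\mathbb R .$$

For smooth kernels and $M_n=M_n^{\rm as}$, this is the conclusion of the limit theorems in Proksch (2013).

## 3 Studentized estimators

### 3.1 Notation and auxiliary results

In this subsection lengths are measured in grid steps. The set $T$ becomes a cube $D$ of side $SR$. The *digital ball* with centre $x$ is $F(x)=\{\mathbf i\in\mathbb Z^d:|\mathbf i-x|\le R\}$, and $N_R(x)=|F(x)|$. High excursions of the spherical average have width of order $s=R/L$.

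For $x\in\mathbb R^d$ and $w>0$ define

$$\theta_{\mathbf i}=\frac{\mathbf i-x}R,\qquad \tau_{\mathbf i}=\frac{|\mathbf i-x|-R}{w},\qquad \nu_{x,w}=\frac1{R^{d-1}w}\sum_{\mathbf i\in\mathbb Z^d}\delta_{(\theta_{\mathbf i},\tau_{\mathbf i})}.$$

Let $\nu$ be the product of surface measure on the unit sphere and Lebesgue measure on $\mathbb R$.

**Lemma 1.** *Let $R^d/L\to\infty$. There are $\mathbb Z^d$-periodic sets with density tending to one, whose points we call regular, with the following property. If $x_n$ is regular, $\liminf w_n/s>0$ and $w_n/R\to0$, then $\nu_{x_n,w_n}\to\nu$ vaguely.*

Fix $a>0$. By averaging over translates, we can choose a translate of $as\mathbb Z^d$ whose intersection $G$ with $D$ has a proportion $1-o(1)$ of regular points. Let $G'$ be the set of these points.

Call $x\in D$ *exceptional* if $|x-x'|_\infty>as$ for all $x'\in G'$. For $j\ge0$, let $P_j$ be the largest number of digital balls with exceptional centres whose pairwise symmetric differences have at least $m_j=4^{-j}R^d/L$ elements.

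**Lemma 2.** *Let Assumption 2 hold.*

*(i) There are at most $C_dS^dR^{d^2}$ digital balls with centre in $D$.*

*(ii) If $R^d/L\to\infty$, then $P_j\le C_d4^{jd}S^dL^d$ for all $j$, and $P_j=o(S^dL^d)$ for each fixed $j$.*

### 3.2 A limit theorem and a matching lower bound

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $c=c(d)>0$ for which the following statements are true.*

*(i) If $K$ is smooth, $M_n^{\rm st}$ has the classical limit.*

*(ii) If $K$ is spherical, $M_n^{\rm st}$ has the classical limit when $R^d/\log n\to\infty$. It does not when $R^d\le c\log n$ for infinitely many $n$.*

*(iii) If $K$ is cubical, $M_n^{\rm st}$ has the classical limit when $R/\log n\to\infty$. It does not when $R\le c\log n$ for infinitely many $n$.*

Parts (i) and (iii) need only standard arguments. They are included for comparison and for use in Section 4.

**Corollary 1.** *Let Assumption 2 hold and let $\hat f$ be the spherical local average. Suppose that $f$ is Hölder continuous with exponent $b\in(0,1]$, that $h^b(R^d\log n)^{1/2}\to0$, and that $R^d/\log n\to\infty$. With $\kappa_\alpha=-\log(-\frac12\log(1-\alpha))$, the band*

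$$\hat f(x)\pm\frac{\sigma\,(l_n+\kappa_\alpha/l_n)}{N_R((n+1)x)^{1/2}},\qquad x\in T,$$

*covers $f$ with probability tending to $1-\alpha$. If $R^d/(\log n)^7\to\infty$, this remains true for centred i.i.d. errors with variance $\sigma^2$ and $\mathbb Ee^{t|\varepsilon_{\mathbf i}|}<\infty$ for some $t>0$.*

**Remark 1.** The advantage of the ball comes from centres between the design points. If the supremum is taken only over design points, there are $O(S^dR^d)$ windows, and the lower bound in (iii) applies to the ball too. We do not decide what happens when $R^d/\log n$ tends to a large finite constant.

## 4 Normalization by the asymptotic variance

The variance of $\hat f(x)$ oscillates with the position of $x$ relative to the grid. This aliasing has to be small for $M_n^{\rm as}$ to have the classical limit. A smoother kernel reduces it, but only to the extent that compact support allows.

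**Theorem 2.** *Let $\rho_n>0$ be nondecreasing and unbounded, with $\rho_n\le\log n$ for large $n$. Consider bandwidths that satisfy Assumption 2, and the series*

$$\sum_{n\ge2}\frac1{\rho_n\,n\log n}. \tag{3}$$

*(i) If (3) converges, there is a smooth kernel $K\in C^\infty$ such that $M_n^{\rm as}$ has the classical limit whenever $R_n\ge\rho_n$. This holds for the convolution estimator and for local polynomial estimators of every order.*

*(ii) If (3) diverges, then for every smooth kernel there are bandwidths with $R_n\ge\rho_n$ for which the convolution estimator satisfies*

$$\liminf_{n\to\infty}\mathbb P\big(l_n(M_n^{\rm as}-l_n)\le\kappa\big)=0\qquad\text{for all }\kappa .$$

For example, $\rho_n=\log\log n\,(\log\log\log n)^{p}$ is attainable exactly when $p>1$, whatever the dimension.

For the spherical kernel the answer is arithmetic. Let $\omega_d$ be the volume of the unit ball and put

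$$\mu_d=\inf\Big\{\mu:\ \sup_x|N_R(x)-\omega_dR^d|=O(R^\mu)\text{ as }R\to\infty\Big\}\in[0,d-1].$$

Let $\beta_d$ be the infimum of all $\beta>0$ with the following property: under Assumption 2 and $R_n\ge(\log n)^\beta$, the statistic $M_n^{\rm as}$ has the classical limit for both the spherical local average and the spherical convolution estimator.

**Theorem 3.** *For every $d\ge2$, $\ \beta_d=1/(d-\mu_d)$.*

**Remark 2.** The bounds $1/2\le\mu_2\le131/208$ of Hardy (1915) and Huxley (2003) give $2/3\le\beta_2\le208/285$. The equality $\beta_2=2/3$ is equivalent to $\mu_2=1/2$, which is the Gauss circle conjecture uniformly in the centre. In general, the jumps of $R\mapsto N_R(0)$ show that $\mu_d\ge d-2$. Bentkus and Götze (1997) proved the matching upper bound for $d\ge9$, so $\beta_d=1/2$ in those dimensions. Studentizing lowers this exponent to $1/d$.

## 5 Proofs

The positive constants $c$ and $C$ do not depend on $n$ and may change between lines. We take $n$ so large that all windows centred in $T$ lie inside $(0,1)^d$.

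### 5.1 Proofs of auxiliary results

We use the following expansion several times. If $w/R\to0$, then

$$\frac{|\mathbf i-x-wy|-R}{w}=\tau_{\mathbf i}-\theta_{\mathbf i}\cdot y+o(1), \tag{4}$$

uniformly for bounded $\tau_{\mathbf i}$ and $y$. The gradient of the remainder in $y$ is also $o(1)$.

**Proof of Lemma 1.** Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. Consider the test functions $\varphi(\theta,\tau)=\chi(\zeta\cdot\theta)\,1\{b_1<\tau\le b_2\}$ with rational $\zeta,b_1,b_2$.

Let $0<w\le R$. The function $x\mapsto R^{d-1}w\,\nu_{x,w}(\varphi)$ is periodic. Its Fourier coefficients are the values, at $k-\zeta/R$ with $k\in\mathbb Z^d$, of the Fourier transform of the shell $\{R+b_1w<|z|\le R+b_2w\}$.

The transforms of the sphere and the ball of radius $\rho$ are bounded at $\xi$ by $C\rho^{(d-1)/2}|\xi|^{-(d-1)/2}$ and $C\rho^{(d-1)/2}|\xi|^{-(d+1)/2}$, respectively. Hence, for $x$ uniform on $[0,1]^d$ and $R>2|\zeta|$, Parseval's identity gives

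$$\operatorname{Var}\nu_{x,w}(\varphi)\le\frac{C_\varphi R^{d-1}}{(R^{d-1}w)^2}\sum_{k\ne0}|k|^{1-d}\min(w^2,|k|^{-2})\le\frac{C_\varphi}{R^{d-1}w}.$$

The sum of these bounds over $w=2^js\le R$, $j\ge0$, is $O(L/R^d)=o(1)$. Enumerate the test functions and put

$$e_n(x)=\sum_{m\ge1}2^{-m}\min\Big(1,\ \max_{j:\,2^js\le R}\big|\nu_{x,2^js}(\varphi_m)-\mathbb E\nu_{x,2^js}(\varphi_m)\big|\Big).$$

Then $\mathbb Ee_n\to0$. Call $x$ regular if $e_n(x)\le(\mathbb Ee_n)^{1/2}$. By Markov's inequality the density of regular points tends to one.

If $w/R\to0$, integration in polar coordinates gives $\mathbb E\nu_{x,w}(\varphi)\to\nu(\varphi)$. For bounded $\tau$ the variable $\theta$ stays bounded, so the test functions determine vague convergence. This proves the claim for $w_n=2^{j_n}s$. A general $w_n$ differs from such a value by a factor bounded above and below. Pass to subsequences on which this factor converges, and rescale $\tau$. $\square$

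**Proof of Lemma 2.** Let $I$ be the set of lattice points within distance $R+1$ of $D$, so that $|I|\sim(SR)^d$.

*Step 1: general position.* Choose one centre, called a witness, for each digital ball under consideration. In part (ii) we choose exceptional witnesses. Draw the sphere of radius $R$ about every point of $I$.

Increase the common radius slightly, so that no witness lies on a sphere and every witness belongs to the same balls as before. Then move the centres slightly and generically, preserving both properties. Now any $k\le d$ spheres meet transversally or not at all, and no $d+1$ spheres meet. The changes can be taken to be $o(\min(s,1))$, so (4) remains valid for the new spheres.

*Step 2: counting regions.* Sample the points of $I$ independently with probability $p$. The sampled spheres divide $\mathbb R^d$ into open connected regions, of which one is unbounded. The trace of a digital ball on the sample is determined by the region that contains its witness.

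Minimize a fixed generic linear function over the closure of a bounded region. The minimizer lies on exactly $k$ sampled spheres, for some $1\le k\le d$. It is a critical point of the linear function on their intersection, which is a $(d-k)$-dimensional sphere. Each $k$-tuple supplies at most two such points, and each point borders at most $2^k$ regions.

There are at most $C|I|R^{d(k-1)}$ intersecting $k$-tuples. So the expected number of regions that arise from a given $k$ is at most

$$CS^d(R^dp)^k. \tag{5}$$

Taking $p=1$ proves (i).

*Step 3: packing.* We use Haussler's lemma in the form given by Mustafa (2016). Suppose that a family $\mathcal P$ of subsets of $I$ has VC dimension at most $v$ and pairwise symmetric differences of size at least $m$. Then $|\mathcal P|$ is at most twice the expected number of its traces on a uniform random subset of size $\min(|I|,\lceil4v|I|/m\rceil)$.

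For balls we may take $v=d+1$. Choose $p=\min(1,5v/m_j)$. With probability at least $1/2$, the sample of Step 2 has at least the required size. Hence

$$P_j\le4\,\mathbb E\,\#\{\text{regions containing an exceptional witness}\}. \tag{6}$$

Since $R^dp\le C4^jL$, the first bound in (ii) follows from (5).

From now on $j$ is fixed, so $p=5v4^jL/R^d$ for large $n$. The terms $k<d$ in (5) are $o(S^dL^d)$. It remains to treat $k=d$. By a *vertex* we mean an ordered $d$-tuple of distinct spheres together with a common point.

*Step 4: the total number of vertices.* Let $E$ be the image of the map

$$(\theta_1,\dots,\theta_d)\mapsto(\theta_2-\theta_1,\dots,\theta_d-\theta_1),$$

defined on $d$-tuples of unit vectors. Unit spheres about $0,z_2,\dots,z_d$ have a common point exactly when $(z_2,\dots,z_d)\in E$. Almost every point of $E$ has two preimages.

The map has the same Jacobian as $(x,\theta_1,\dots,\theta_d)\mapsto(x+\theta_k)_{k\le d}$. Splitting the $k$th component into parts normal and tangential to the sphere shows that this Jacobian is $|\det(\theta_1,\dots,\theta_d)|$. The area formula yields

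$$2\operatorname{vol}(E)=J:=\int|\det(\theta_1,\dots,\theta_d)|\,d\theta_1\cdots d\theta_d .$$

Since $E$ is compact, the volumes of its shrinking neighbourhoods tend to $\operatorname{vol}(E)$. Fixing the first sphere and counting the choices for the others, we find that the full arrangement has at most

$$(J+o(1))\,R^{d(d-1)}(SR)^d \tag{7}$$

vertices.

*Step 5: almost all vertices lie far from the exceptional set.* Fix an integer $t\ge5\sqrt d$. Call $x\in G$ *deep* if $x+asz\in G'$ for all $z\in\mathbb Z^d$ with $|z|_\infty\le t$. The proportion of deep points tends to one. For deep $x$, the cube $Q_x=x+tas[-1,1]^d$ lies in $D$ and contains no exceptional point.

Apply Lemma 1 at a deep point $x$ with $w=as$. Let $O$ be the open set of tuples $(\theta_k,\tau_k)_{k\le d}$ for which the equations $\theta_k\cdot y=\tau_k$ have a unique solution, and this solution lies in $(-\frac12,\frac12)^d$. Integrating first in $\tau$ gives $\nu^{\otimes d}(O)=J$.

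By (4) and the inverse function theorem, every tuple in a fixed compact subset of $O$ gives, for large $n$, a vertex in the open cube of side $as$ about $x$. Exhaust $O$ by relatively compact open sets. Vague convergence then shows that this cube contains at least $(J-o(1))R^{d(d-1)}(as)^d$ vertices, uniformly over deep $x$.

These cubes are disjoint and have total volume $(1-o(1))(SR)^d$. Comparison with (7) shows that only $o(R^{d(d-1)}(SR)^d)$ vertices lie outside them. Each vertex is sampled with probability $p^d$, so those outside contribute $o(S^dL^d)$ to (6).

*Step 6: the remaining vertices.* Let $z$ be a vertex in the cube of side $as$ about a deep point $x$, and condition on its $d$ spheres being sampled. Now take $w=tas$. For each of the $2d$ signed coordinate vectors $e$, consider the spheres with

$$|\theta_{\mathbf i}-e|<\frac1{10\sqrt d},\qquad \frac14<\tau_{\mathbf i}<\frac12 .$$

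By Lemma 1 there are at least $ctaR^d/L$ of them for large $n$, where $c$ depends only on $d$. For each of them, (4) is positive at $z$ and negative on the whole face of $Q_x$ with outer normal $e$. So each separates $z$ from that face.

Since $p\ge L/R^d$, with probability at least $1-2de^{-cta}$ the sample contains such a sphere for every face. In that case all regions bordering $z$ lie in $Q_x$, and they contain no exceptional witness.

Together with (6) and (7), this gives $\limsup_nP_j/(SL)^d\le C_je^{-cta}$. Letting $t\to\infty$ completes the proof. $\square$

### 5.2 Proofs of Theorem 1 and Corollary 1

Fix $\kappa$ and put $u=l_n+\kappa/l_n$ and $\lambda=2e^{-\kappa}$. Then (2) applies, and

$$u^2\sim2d\log S\asymp L,\qquad \Psi(u)\asymp S^{-d}L^{-d/\gamma}. \tag{8}$$

We first bound exceedances on small sets (Lemma 3). We then give conditions under which a field inherits the limit (2) from $X$ (Lemma 4), and verify them for each type of kernel.

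**Lemma 3.** *Let $(Z_y)$ be a separable centred Gaussian family with unit variances that contains $Z_0$, and let $u\ge1$. Suppose that $\mathbb E\sup_y|Z_y-Z_0|\le m/u$ and $\sup_y\|Z_y-Z_0\|_2\le b/u$. Then*

$$\mathbb P(\sup|Z_y|>u)\le2\Psi(u)e^{2m+2b^2}. \tag{9}$$

*If $m,b\le\eta\le1/2$, then*

$$\mathbb P\big(|Z_0|\le u-\sqrt\eta/u,\ \sup|Z_y|>u\big)\le C\Psi(u)e^{-1/\sqrt\eta}. \tag{10}$$

*Proof.* Put $W=u\sup_y|Z_y-\operatorname{Cov}(Z_y,Z_0)Z_0|$, which is independent of $Z_0$. Jensen's inequality gives $\mathbb EW\le m$. Gaussian concentration then gives $\mathbb Ee^{qW}\le e^{qm+q^2b^2/2}$ for $q\ge0$.

We have $\sup|Z_y|\le|Z_0|+W/u$, and the normal hazard rate is at most $2u$ on $(-\infty,u]$. Therefore

$$\mathbb P(\sup|Z_y|>u\mid W)\le2\Psi(u-W/u)\le2\Psi(u)e^{2W}.$$

This proves (9). The event in (10) forces $W>\sqrt\eta$. Now use $e^{2W}1\{W>\sqrt\eta\}\le e^{qW-(q-2)\sqrt\eta}$ with $q=1/\eta$. $\square$

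**Lemma 4.** *Let $Z=Z_n$ be centred Gaussian fields with unit variances on cubes of side $S$, whose correlations $r_n(y,y')$ vanish for $|y-y'|_\infty>2$. Suppose that for each small $a>0$ there are a grid $G$ of mesh $aL^{-1/\gamma}$ in the cube and a subset $G'$ with $|G'|/|G|\to1$ that satisfy the conditions below. Here $Q(y)$ is the set of points $y'$ of the cube with $|y'-y|_\infty\le aL^{-1/\gamma}$.*

*(A) $1-r_n(y,y')=(1+o(1))(1-r(y-y'))$, uniformly over distinct $y,y'\in G'$.*

*(B) For large $n$ and all $y\in G'$, $\mathbb E\sup_{Q(y)}|Z-Z(y)|\le Ca^{\gamma/2}L^{-1/2}$, with $C$ independent of $a$.*

*(C) The probability that $|Z|$ exceeds $u$ outside $\bigcup_{y\in G'}Q(y)$ tends to zero.*

*Then $\mathbb P(\sup|Z|\le u)\to e^{-\lambda}$.*

*Proof.* By (8), $|G|\Psi(u)\le Ca^{-d}$. Condition (B) also bounds the standard deviations of the increments, so (10) applies on each $Q(y)$ with $\eta=Ca^{\gamma/2}$.

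By Corollary 2.1 of Chernozhukov et al. (2014), the absolute maximum $M$ of a centred Gaussian family with unit variances satisfies $\mathbb P(|M-t|\le\epsilon)\le4\epsilon(\mathbb EM+1)$ for all $t$. For $M=\max_{G'}|Z|$ we have $\mathbb EM\le2u$ for large $n$. Together with (C), this gives

$$\limsup_n\mathbb P\Big(\max_{G'}|Z|\le u<\sup|Z|\Big)\le C\sqrt\eta+Ca^{-d}e^{-1/\sqrt\eta}. \tag{11}$$

The right side tends to zero with $a$.

Fix $0<\epsilon<1/2$ and put $X^\pm(y)=X((1\pm\epsilon)y)$. By Dudley's entropy bound these fields satisfy (B) at every point of $G$. Since $|G\setminus G'|\Psi(u)\to0$, they also satisfy (11).

For centred Gaussian vectors $\xi,\xi'$ with unit variances and correlations $q_{ij},q'_{ij}$, we have

$$\mathbb P(\max\xi\le u)-\mathbb P(\max\xi'\le u)\le\sum_{i<j:\ q_{ij}>q'_{ij}}\exp\Big(-\frac{u^2}{1+q_{ij}}\Big). \tag{12}$$

Indeed, the derivative of such a probability with respect to one correlation $q$ lies between $0$ and $(2\pi)^{-1}(1-q^2)^{-1/2}e^{-u^2/(1+q)}$. Integrate along the segment between the two matrices, as in the proof of Theorem 4.2.1 of Leadbetter et al. (1983).

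By (A) and the behaviour of $r$ at zero, there is $c_\epsilon>0$ such that, for large $n$,

$$r((1+\epsilon)(y-y'))\le r_n(y,y')\le r((1-\epsilon)(y-y'))\qquad\text{if } y,y'\in G',\ |y-y'|\le c_\epsilon.$$

Apply (12) to the values of the fields on $G'$ together with their negatives, first with $(\xi,\xi')=(Z,X^-)$ and then with $(\xi,\xi')=(X^+,Z)$. Pairs of equal sign at distance at most $c_\epsilon$ do not contribute. Neither do pairs with $|y-y'|_\infty>4$.

There are $O(S^dL^{2d/\gamma})$ other pairs. By (A), their correlations are at most some fixed $q<1$. By (8), the sum in (12) therefore tends to zero.

Combine this with (11) and (2), and let $a\to0$. All limit points of $\mathbb P(\sup|Z|\le u)$ lie between $e^{-\lambda(1+\epsilon)^d}$ and $e^{-\lambda(1-\epsilon)^d}$. Finally let $\epsilon\to0$. $\square$

**Proof of Theorem 1.** Let $Z$ be the centred and studentized estimator, viewed as a function of $y=x/h$.

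*Smooth kernels.* For compactly supported $g\in C^1$, put $g_y=R^{-d/2}(g(\mathbf i/R-y))_{\mathbf i}\in\ell^2$. The functions $(g-g(\cdot-v))/|v|$, $0<|v|\le2\sqrt d$, are uniformly bounded and equicontinuous. Their Riemann sums thus converge uniformly, and

$$\|g_y-g_{y+v}\|^2=\|g-g(\cdot-v)\|_2^2+o(|v|^2).$$

The Riemann sums of $UU^TK$ and $UU^TK^2$ converge uniformly in $y$. Their gradients in $y$ tend uniformly to zero, because the derivative of a compactly supported function has integral zero.

Hence the unit weight vector of $Z(y)$ has the form $\sum_lc_l(y)(U_lK)_y$. The coefficients $c_l$ converge uniformly to those of $\tilde K/\|\tilde K\|_2$, and $\nabla c_l\to0$ uniformly. It follows that $r_n(y,y+v)=r(v)+o(|v|^2)$ uniformly.

Since $1-r(v)\asymp|v|^2$ for $|v|\le2\sqrt d$, condition (A) holds with $G'=G$. Dudley's bound gives (B), and (C) is void. This proves (i).

*Spherical and cubical kernels: conditions (A) and (B).* We return to grid steps, in which the mesh of $G$ is $as$. Let $N,N'$ be the numbers of design points in the windows at $x,x'$, and let $\Delta$ be the size of their symmetric difference. Both $N$ and $N'$ equal the window volume up to $O(R^{d-1})$, and $|N-N'|\le\Delta$. Thus

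$$1-r_n=\frac{\Delta-(\sqrt N-\sqrt{N'})^2}{2\sqrt{NN'}}=(1+O(R^{-1}))\frac{\Delta}{2\operatorname{vol}(\text{window})}. \tag{13}$$

So (A) says that $\Delta$ is asymptotic to the volume of the symmetric difference of the two windows. These two quantities always differ by $O(R^{d-1})$.

For the cube with $R/L\to\infty$, we have $|x-x'|\ge as\to\infty$. This proves (A) with $G'=G$.

For the ball with $R^d/L\to\infty$, take $G$ and $G'$ from Section 3.1. It suffices to check (A) along subsequences of pairs. Put $w=|x-x'|\ge as$. If $w/R$ is bounded below, the error $O(R^{d-1})$ is negligible. Otherwise we may assume that $w/R\to0$ and $(x'-x)/w\to e$. Lemma 1 and (4) then give

$$\frac{\Delta}{R^{d-1}w}\to\nu\{\tau\text{ lies between }0\text{ and }\theta\cdot e\}=\int|\theta\cdot e|\,d\theta .$$

The volume of the symmetric difference has the same asymptotics, so (A) holds.

Now let $x\in G'$. For large $n$, the windows centred within $|\cdot|_\infty$-distance $as$ of $x$ agree outside a set of $k\le CaR^d/L$ lattice points. This follows from Lemma 1 for the ball and from $s\to\infty$ for the cube.

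Balls and cubes form VC classes. By Haussler (1995), at most $C\epsilon^{-C}$ of these windows approximate all the others to within a symmetric difference of $\epsilon k$. Dudley's bound and (13) show that the expected supremum in (B) is at most $C(k/R^d)^{1/2}\le C(a/L)^{1/2}$, as required.

*Condition (C).* For the cube this is void. For the ball, let $\mathcal N_j$ be a maximal $m_j$-separated family of digital balls with exceptional centres. Once $m_j\le1$, it contains all of them.

Give each member of $\mathcal N_j$, $j\ge1$, a parent in $\mathcal N_{j-1}$ from which it differs in fewer than $m_{j-1}$ points. By (13), the corresponding increment of $Z$ has standard deviation at most $C2^{-j}/u$.

For $F\in\mathcal N_0$, let $n_j(F)$ be its number of descendants in $\mathcal N_j$, with $n_0(F)=1$. Put

$$W_F=\sum_{j\ge0}8^{-jd}n_j(F)\ge1 .$$

Since $n_j(F)\le8^{jd}W_F$, chaining shows that the descendants of $F$ satisfy the hypotheses of Lemma 3 with $b\le C$ and

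$$m\le C\sum_{j\ge1}2^{-j}\sqrt{\log(2\cdot8^{jd}W_F)}\le C\big(1+\sqrt{\log W_F}\big).$$

By (9), $|Z|$ exceeds $u$ at one of them with probability at most $C\Psi(u)W_F$. Summing over $F$ and using (8), we bound the probability in (C) by

$$C\sum_{j\ge0}8^{-jd}\frac{P_j}{S^dL^d}.$$

This tends to zero by Lemma 2(ii) and dominated convergence. Lemma 4 now gives the positive statements in (ii) and (iii).

*Lower bounds.* Choose $\kappa$ such that $\lambda=1$. By Lemma 2(i) and the union bound, the spherical statistic satisfies

$$\mathbb P(M_n^{\rm st}>u)\le C_dS^dR^{d^2}\Psi(u)\le C_d'(R^d/u^2)^d.$$

There are at most $C_d(SR)^d$ distinct cubical windows, so for the cube the bound is $C'_d(R/u^2)^d$. Along the subsequences in question, $u^2\sim2d\log n$. For small $c$, both bounds are then below $1/2$, whereas the classical limit would give $1-e^{-1}>1/2$. $\square$

**Proof of Corollary 1.** The bias is $O(h^b)$. After studentization it is $O(h^bR^{d/2})=o(1/l_n)$, so the first statement follows from Theorem 1(ii).

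For the second we use Proposition 2.1 of Chernozhukov et al. (2017). Let $\xi_1,\dots,\xi_m$ be independent centred vectors in $\mathbb R^p$ such that, for all $i,j$ and $k=1,2$,

$$\frac1m\sum_i\mathbb E\xi_{ij}^2=1,\qquad \frac1m\sum_i\mathbb E|\xi_{ij}|^{2+k}\le B^k,\qquad \mathbb Ee^{|\xi_{ij}|/B}\le2 .$$

Then $m^{-1/2}\sum\xi_i$ and its Gaussian counterpart give every rectangle the same probability up to $C(B^2\log^7(pm)/m)^{1/6}$.

Take $m=n^d$, with one coordinate for each digital ball. Then $\log p=O(\log n)$ by Lemma 2(i), and we may take $B^2=Cn^d/R^d$. The error is $O((L^7/R^d)^{1/6})=o(1)$. $\square$

## 6 Proofs of Theorems 2 and 3

Put $V(x)=R^d\operatorname{Var}\hat f(x)/(\sigma\|\tilde K\|_2)^2$, so that $M_n^{\rm as}=\sup\sqrt V|Z|$. When $x$ is measured in grid steps, $V$ is $\mathbb Z^d$-periodic.

**Lemma 5.** *(i) If $M_n^{\rm st}$ has the classical limit and $\sup|V-1|=o(1/L)$, then $M_n^{\rm as}$ has the classical limit.*

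*(ii) Suppose that $\max V\ge1+L^{-\eta}$ along a subsequence, for a fixed $0<\eta<1$. Then $\mathbb P(M_n^{\rm as}\le l_n+\kappa/l_n)\to0$ along that subsequence, for every $\kappa$.*

*Proof.* In (i), $l_n|M_n^{\rm as}-M_n^{\rm st}|\le l_nM_n^{\rm st}\sup|V-1|=o_P(1)$.

For (ii), translate a maximizer of $V$ by the elements of $\lceil2R+1\rceil\mathbb Z^d$. This gives at least $cS^d$ points of $D$ with disjoint windows, and hence independent values. Therefore

$$\mathbb P(M_n^{\rm as}\le u)\le\exp\Big(-cS^d\,\Psi\big(u/\sqrt{1+L^{-\eta}}\big)\Big).$$

The function $\Psi(t)e^{t^2/2}$ is decreasing. By (8), it follows that

$$S^d\,\Psi\big(u/\sqrt{1+L^{-\eta}}\big)\ge cL^{-d/\gamma}\exp(cL^{1-\eta})\to\infty.\qquad\square$$

**Proof of Theorem 2.** Put $n_k=\lceil\exp(e^k)\rceil$ and $b_k=\rho_{n_k}$. The sum of $1/(n\log n)$ over $n_k\le n<n_{k+1}$ tends to one. Thus (3) converges if and only if $\sum1/b_k$ does.

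(i) For $j\ge1$ put $a_j=\min(a_0,3/b_j)$, where $a_0>0$ is so small that $\sum_{j\ge0}a_j\le1$. Let $K_1$ be the infinite convolution of the uniform densities on $[-a_j,a_j]$, $j\ge0$. It is even, unimodal and supported in $[-1,1]$.

Differentiating the factors $1,\dots,k$ once each shows that $K_1\in C^\infty$ and

$$\|K_1^{(k)}\|_\infty\le CA_k,\qquad A_k:=\prod_{j=1}^ka_j^{-1}\le C(b_k/3)^k .$$

The $a_j$ are nonincreasing, so $A_jA_{k-j}\le A_k$. Let $g$ be a fixed polynomial times $K_1$ or $K_1^2$. Leibniz's rule gives $\|g^{(k)}\|_\infty\le C4^kA_k$, with $C$ independent of $k$. Hence $\hat g(\xi)=\int g(z)\chi(-\xi z)\,dz$ satisfies $|\hat g(\xi)|\le CA_k|\xi|^{-k}$.

For $k\ge2$ and $R\ge b_k$, Poisson summation now yields

$$\sup_x\Big|\frac1R\sum_{i\in\mathbb Z}g\Big(\frac{i-x}R\Big)-\int g\Big|\le\sum_{m\ne0}|\hat g(Rm)|\le C3^{-k}.$$

If $n_k\le n<n_{k+1}$ and $R_n\ge\rho_n$, then $R_n\ge b_k$ and $L<e^{k+1}$. So the error is $o(1/L)$.

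Take $K(z)=\prod_jK_1(z_j)$. The Riemann sums of the entries of $UU^TK$ and $UU^TK^2$ factorize, so their errors are also $o(1/L)$. The ratio $V$ is a smooth function of these sums near their limits, where it equals one. Theorem 1(i) and Lemma 5(i) finish the proof.

(ii) For the convolution estimator, $V(x)=R^{-d}\|K\|_2^{-2}\sum K^2((\mathbf i-x)/R)$. This function has mean one over a period, and one of its nonconstant Fourier coefficients is

$$g(R)=\|K\|_2^{-2}\int K^2(z)\chi(-Rz_1)\,dz .$$

Since $\max V-V$ is nonnegative and has mean $\max V-1$, we obtain $|g(R)|\le\max V-1$.

Let $I_n=[\rho_n,(n+1)n^{-c_0}]$. Suppose that for infinitely many $n$ some $R\in I_n$ satisfies $|g(R)|>(\log n)^{-1/2}$. Use these radii for those $n$, and $R_n=\rho_n$ otherwise. Lemma 5(ii) then gives the assertion.

It remains to exclude the alternative, that $|g|\le(\log n)^{-1/2}$ on $I_n$ for all large $n$. For large $n$, the intervals $I_m$ with $m\ge n$ cover $[\rho_n,\infty)$. So there would be $k_0\ge1$, with $b_{k_0}\ge1$, such that $|g(R)|\le e^{-k/2}$ whenever $k\ge k_0$ and $R\ge b_k$. As $|g|\le1$, this gives

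$$\int_1^\infty\frac{\log(1/|g(R)|)}{R^2}\,dR\ge\frac12\int_1^\infty\frac{\#\{k\ge k_0:b_k\le R\}}{R^2}\,dR=\frac12\sum_{k\ge k_0}\frac1{b_k}=\infty .$$

However, $g$ is the Fourier transform of a nonzero bounded function with compact support. For such a transform, $\int|\log|g(R)||(1+R^2)^{-1}dR$ is finite (Paley and Wiener, 1934, Theorem XII). This is a contradiction. $\square$

**Proof of Theorem 3.** For the convolution estimator, $V(x)=N_R(x)/(\omega_dR^d)$. For the local average, $V(x)$ is the reciprocal of this ratio.

Let $\beta>1/(d-\mu_d)$ and $R\ge L^\beta$. Then $\sup|V-1|=o(1/L)$ for both estimators. Also $R^d/L\to\infty$, because $\mu_d\ge0$. Theorem 1(ii) and Lemma 5(i) give the classical limit.

Now let $0<\beta<1/(d-\mu_d)$. Choose $\mu<\mu_d$ and $\eta$ such that $\beta(d-\mu)<\eta<1$. There are radii $r_k\to\infty$ and centres $x_k$ with

$$|N_{r_k}(x_k)-\omega_dr_k^d|\ge r_k^\mu .$$

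After passing to a subsequence, these differences all have the same sign, and the integers $n_k=\lfloor\exp(r_k^{1/\beta})\rfloor$ are distinct.

Put $R_{n_k}=r_k$, and $R_n=(\log n)^\beta$ for all other $n$. This sequence satisfies Assumption 2 and $R_n\ge(\log n)^\beta$. Along $n_k$, the relative error of the lattice count is eventually at least $L^{-\eta}$.

If the sign is positive, Lemma 5(ii) applies to the convolution estimator. If it is negative, the lemma applies to the local average. In either case the classical limit fails, so $\beta_d=1/(d-\mu_d)$. $\square$
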